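# Polymatroid optimisation with non-linear objective functions and the optimal approximation of submodular functions everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract** Fischer, Fischer and McCormick (Math Program 169:417–446, 2018) used strengthened rank inequalities to describe matroid polytopes with nested linearised monomials, and they proposed an extension to polymatroids. Over a polymatroid even a sum of squares is NP-hard to maximise, so we look for approximate descriptions. For separable polynomials of degree at most $d$ with non-negative coefficients, we show that strengthened rank inequalities have integrality gap at most $d$ on integral polymatroids.

Our main result does not depend on the objective. Given a polymatroid on $n$ elements by a value oracle, a randomised polynomial-time algorithm finds vertices whose down-closed convex hull approximates it within a factor $O(\sqrt{n/\log n})$ with high probability. Hence every normalised monotone submodular function can be approximated everywhere within this factor. This improves the bound $O(\sqrt n\log n)$ of Goemans, Harvey, Iwata and Mirrokni and matches the lower bound of Svitkina and Fleischer. More generally, for randomised algorithms with $q$ oracle calls, $n^7\le q\le 2^n$, the best factor is $\Theta(\sqrt{n/\log q})$. The same holds for maximising a monotone norm, given by an oracle, over a polymatroid. Deterministically, we approximate the submodular function within $\sqrt{2(n+1)}$.

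## 1 Introduction

Linear optimisation over matroids and polymatroids is completely understood through the work of Edmonds [7]. Buchheim and Klein [5] asked how such polyhedral results change when one quadratic monomial is added to the objective function. For matroids, Fischer, Fischer and McCormick answered this for nested monomials [8] and for certain monotone families [9]. Their motivation was to obtain inequalities that remain useful when many monomials are present. In [8, Sect. 5] they suggest polymatroids as a next step.

For polymatroids the squares $x_e^2$ are no longer linear, and maximising $\sum_e x_e^2$ is NP-hard. Indeed, if $f(S)$ counts the points covered by a subfamily $S$ of triples from a set $U$, then the optimal value is $3|U|$ exactly if $U$ has an exact cover. So we ask how well a polymatroid can be described *approximately* for the purpose of non-linear optimisation.

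This question is closely related to a basic problem on submodular functions. Goemans, Harvey, Iwata and Mirrokni [10] asked for the smallest $\alpha$ such that polynomially many values of a monotone submodular function $f$ suffice to construct a function $\hat f$ with $\hat f\le f\le\alpha\hat f$ on all sets. They reduced this problem to maximising $\sum_e c_ex_e^2$ over a polymatroid, and obtained $\alpha=\sqrt{n+1}$ for matroids and $\alpha=O(\sqrt n\log n)$ in general. Svitkina and Fleischer [16] proved the lower bound $\Omega(\sqrt{n/\log n})$. Later work treats larger classes of functions [1], uses fewer oracle calls [6] or exploits bounded curvature [12]. To our knowledge the gap between the two bounds has remained open, even for matroids. We close it for randomised algorithms.

We now fix the setting. Let $E$ be a set of $n\ge2$ elements and let $f\colon 2^E\to\mathbb Q_+$ satisfy

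- (P1) $f(\emptyset)=0$,
- (P2) $f(S)\le f(T)$ for $S\subseteq T$,
- (P3) $f(S\cap T)+f(S\cup T)\le f(S)+f(T)$ for all $S,T\subseteq E$.

The function is given by a value oracle. We assume, w. l. o. g., that $f(\{e\})>0$ for all $e\in E$. We write $x(S)=\sum_{e\in S}x_e$ and $f(e\mid A)=f(A\cup\{e\})-f(A)$. These marginal values do not increase when $A$ grows, they vanish for $e\in A$, and

$$f(S)\le f(A)+\sum_{e\in S}f(e\mid A),\qquad A,S\subseteq E, \tag{1}$$

see [14]. The polymatroid of $f$ and its support function are

$$P_f=\{x\in\mathbb R^E_+ : x(T)\le f(T),\ T\subseteq E\},\qquad h(w)=\max\{w^Tx: x\in P_f\}.$$

Our optimisation problem is

$$\text{maximise }\{g(x): x\in P_f\} \tag{OPT-$g$}$$

for a monotone (non-decreasing) convex function $g$. Our algorithms for (OPT-$g$) return vertices of $P_f$, so their solutions are integral whenever $f$ is.

**Theorem 1** (Edmonds [7], see also [15])

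(i) *For distinct $e_1,\dots,e_k\in E$, the vector with $x_{e_i}=f(e_i\mid\{e_1,\dots,e_{i-1}\})$ and all other entries zero is a vertex of $P_f$.*

(ii) *Let $E=\{e_1,\dots,e_n\}$ with $w_{e_1}\ge\dots\ge w_{e_n}\ge w_{e_{n+1}}:=0$. Then $h(w)=\sum_{i=1}^n(w_{e_i}-w_{e_{i+1}})f(\{e_1,\dots,e_i\})$.*

For a finite set $\mathcal X\subseteq P_f$ let $P_{\mathcal X}=\{y\ge0: y\le x\text{ for some }x\in\operatorname{conv}\mathcal X\}$. Our main result is the following.

**Theorem 2** *Let $\ell\in\{1,\dots,n\}$ and $\alpha=64\sqrt{n/\ell}$. There is a randomised algorithm that makes $O(n^62^\ell)$ oracle calls and returns a set $\mathcal X$ of $O(n^42^\ell)$ vertices of $P_f$ such that, with probability at least $1-2^{-n}$,*

$$\tfrac1\alpha P_f\subseteq P_{\mathcal X}\subseteq P_f. \tag{2}$$

*Its running time is polynomial in $n$, $2^\ell$ and the encoding length of the oracle's answers.*

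Here a draw from an explicitly given rational distribution counts as one operation.

**Corollary 3** *If (2) holds, then*

(i) *$\hat f(S):=\max_{x\in\mathcal X}x(S)$ satisfies $\hat f(S)\le f(S)\le\alpha\hat f(S)$ for all $S\subseteq E$,*

(ii) *$\max_{x\in\mathcal X}g(x)\ge\max_{y\in P_f}g(y/\alpha)$ for every monotone convex $g\colon\mathbb R_+^E\to\mathbb R$. In particular, if $g$ is a monotone norm, the best point of $\mathcal X$ is an $\alpha$-approximate solution of* (OPT-$g$).

*Proof* For $y\in P_f$, the point $y/\alpha$ is dominated by a convex combination of $\mathcal X$. This gives (ii). For (i), apply (ii) to $g(x)=x(S)$, whose maximum over $P_f$ is $f(S)$. □

The choice $\ell=\lceil\log_2n\rceil$ gives the factor $O(\sqrt{n/\log n})$ with $O(n^7)$ oracle calls.

Gaining a factor $\sqrt{\log n}$ from events of inverse polynomial probability is a known idea. It was used for radii of convex bodies in [4] and for several individual submodular minimisation problems in [16]. The mere existence of approximating polytopes with few vertices is studied in convex geometry, see Barvinok [2]. The bound on $p$-summing constants of Latała and Nayar [13] implies that every symmetric convex body carries a distribution whose moments behave as we need. That argument does not show how to sample with few oracle calls. Our contribution is an explicit greedy procedure that does so for polymatroids.

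The remaining sections are arranged as follows. Section 2 extends the strengthened rank inequalities of [8] to separable polynomials over polymatroids and derives the deterministic bound. Section 3, which can be read independently, proves Theorem 2. Section 4 shows that the trade-off in Theorem 2 is optimal, and Sect. 5 lists open questions. One technical proof is given in the Appendix.

## 2 Strengthened rank inequalities

In this section $g(x)=\sum_e\varphi_e(x_e)$, where each $\varphi_e$ is a polynomial of degree at most $d$ with non-negative coefficients and $\varphi_e(0)=0$. We write $s^+=\max\{s,0\}$.

**Lemma 4** *Every $x\in P_f$ satisfies*

$$\sum_{e\in E}\bigl(x_e-f(e\mid T)\bigr)^+\le f(T),\qquad T\subseteq E. \tag{3}$$

*Proof* Let $U=\{e:x_e>f(e\mid T)\}$. By (1) we have $x(U)\le f(U)\le f(T)+\sum_{e\in U}f(e\mid T)$. □

The terms with $e\in T$ add up to $x(T)$, so (3) strengthens the rank inequality of $T$. For integral $f$ we linearise it with variables $y_{e,j}$, $j=1,\dots,f(\{e\})$, indicating that $x_e\ge j$. This gives the following relaxation of (OPT-$g$):

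$$\begin{aligned}
\text{maximise}\quad&\sum_{e}\sum_{j}\bigl(\varphi_e(j)-\varphi_e(j-1)\bigr)y_{e,j}\\
&1\ge y_{e,1}\ge\dots\ge y_{e,f(\{e\})}\ge0,&&e\in E,\\
&\sum_e\sum_{j>f(e\mid T)}y_{e,j}\le f(T),&&T\subseteq E.
\end{aligned}\tag{4}$$

**Remark 5** The standard transformation to a matroid replaces $e$ by $f(\{e\})$ copies. If $x_e$ is represented by the first $x_e$ copies, then the $y_{e,j}$ are nested monomials. For $e\notin T$, the copies of $T$ together with $j$ copies of $e$ have rank $f(T)+\min\{j,f(e\mid T)\}$. So the extended rank inequality (9) of [8] for the chain of $e$ gives $y_{e,j}$ the coefficient one exactly if $j>f(e\mid T)$. Thus (4) applies the strengthening of [8] to all $n$ chains at once.

Consider the following greedy algorithm. Start with $A=\emptyset$. While $A\ne E$, choose $e\notin A$ maximising $\varphi_e'(f(e\mid A))$, set $\bar x_e=f(e\mid A)$ and add $e$ to $A$. For the unweighted Euclidean norm this algorithm appears in [10].

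**Theorem 6** *The greedy vertex satisfies $g(x)\le d\cdot g(\bar x)$ for all $x\in P_f$. If $f$ is integral, the optimal value of (4) is also at most $d\cdot g(\bar x)$.*

*Proof* We consider bounded non-negative random variables $X_e$ with

$$\sum_e\mathbb E\bigl(X_e-f(e\mid T)\bigr)^+\le f(T),\qquad T\subseteq E, \tag{5}$$

and show that $\sum_e\mathbb E\varphi_e(X_e)\le d\cdot g(\bar x)$. The first statement then follows from Lemma 4 with constant $X_e=x_e$. The second follows by taking integer-valued $X_e$ with $\Pr[X_e\ge j]=y_{e,j}$.

Put $\theta_e=\varphi'_e(\bar x_e)$. These numbers do not increase along the greedy order. So for $t\ge0$ the set $A_t=\{e:\theta_e>t\}$ is an initial part of that order, and $f(A_t)=\bar x(A_t)$. For $e\notin A_t$ the greedy choice gives $\varphi_e'(f(e\mid A_t))\le t$, while $f(e\mid A_t)=0$ for $e\in A_t$. In both cases the set $\{u\in[0,s]:\varphi_e'(u)>t\}$ has length at most $(s-f(e\mid A_t))^+$. Integration over $t$ yields

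$$\varphi_e(s)\le\int_0^\infty\bigl(s-f(e\mid A_t)\bigr)^+dt,\qquad s\ge0.$$

Together with (5) we obtain

$$\sum_e\mathbb E\varphi_e(X_e)\le\int_0^\infty\bar x(A_t)\,dt=\sum_e\bar x_e\varphi_e'(\bar x_e)\le d\cdot g(\bar x).\qquad\square$$

For $d=1$ this is the optimality of Edmonds' greedy algorithm. For $d=2$ no constant bound holds without the strengthening.

**Example 7** Let $n$ be a square, $f(S)=|S|+\sqrt n$ for $S\neq\emptyset$, and $g(x)=\sum_ex_e^2$. The optimal value is $2(n+\sqrt n)$. With only the ordinary rank inequalities in (4), we may take $y_{e,j}=x_e/f(\{e\})$ for a point $x\in P_f$ with $x(E)=f(E)$. This solution has value $(\sqrt n+1)(n+\sqrt n)$, so the gap is at least $(\sqrt n+1)/2$.

The logarithmic factor in [10] arises in the maximisation of $\sum_ec_ex_e^2$, for which Theorem 6 gives the factor two. Inserting it into the ellipsoidal scheme of [10] yields the next result. A complete proof is in the Appendix.

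**Corollary 8** *A deterministic polynomial-time algorithm computes $a\in\mathbb Q^E_{>0}$ with*

$$\sqrt{a(S)}\le f(S)\le\sqrt{2(n+1)}\,\sqrt{a(S)},\qquad S\subseteq E.$$

The function $f(S)=|S|$ shows that approximations of the form $\sqrt{a(S)}$ cannot beat $\sqrt n$. Theorem 2 therefore needs a different construction.

## 3 Approximate description of $P_f$

We construct a random vertex of $P_f$ that has a reasonable chance of being good in any given direction. The proof consists of three steps. First, we define a modified procedure that knows the direction and show that it is good in expectation. Second, we show that its distribution is close to the original one. Finally, we treat all directions at once.

The procedure has a parameter $p\in(0,\frac13]$. It visits the elements with small marginal value first, because they use up little rank, and accepts each of them with probability $p$. Other elements could lose their marginal value before they are visited, so they get a small chance of being accepted early.

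**Definition 9** (*Random greedy*) Start with $A=\emptyset$, $x=0$, $\Theta_0=0$ and the set $L=E$ of *live* elements. Step $k=1,\dots,n$ is as follows.

1. Number the live elements $e_1,\dots,e_{n-k+1}$ so that the values $m_j=f(e_j\mid A)$ are non-decreasing, breaking ties by a fixed rule. Put
$$t_k=m_1,\qquad\Theta_k=\Theta_{k-1}+t_k,\qquad M_j=m_1+\dots+m_j,\qquad\pi_j=\frac{t_k\Theta_k}{(\Theta_k+M_j)^2}.$$
2. Choose exactly one of the following outcomes:
   - *regular acceptance* of $e_1$, with probability $p$,
   - *early acceptance* of $e_j$, with probability $p\pi_j$, for $j=1,\dots,n-k+1$,
   - *rejection* of $e_1$, with the remaining probability.
3. Remove the element concerned from $L$. If $e_j$ was accepted, set $x_{e_j}=m_j$ and add $e_j$ to $A$.

The symbols $e_j,m_j,M_j,\pi_j$ always refer to the step under consideration. Note that $\Theta_k\ge t_1>0$. One run needs at most $n^2$ oracle calls, and its output $x$ is a vertex of $P_f$ by Theorem 1.

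**Observation 10** *In step $k$ of every run we have*

(i) *$\sum_j\pi_jm_j\le t_k$ and $\sum_j\pi_j\le1$,*

(ii) *$\Theta_i\le\Theta_k+M_j$ whenever $k\le i\le k+j-1\le n$.*

*Proof* (i) With $M_0=0$,

$$\sum_j\frac{m_j}{(\Theta_k+M_j)^2}\le\sum_j\Bigl(\frac1{\Theta_k+M_{j-1}}-\frac1{\Theta_k+M_j}\Bigr)\le\frac1{\Theta_k}.$$

This proves the first inequality. The second follows from $m_j\ge t_k$ if $t_k>0$, and it is trivial if $t_k=0$.

(ii) Each step removes exactly one live element. So at the beginning of step $k+s-1$ one of $e_1,\dots,e_s$ is still live, and its marginal value has not increased. Hence $t_{k+s-1}\le m_s$. Now sum over $s\le j$. □

In particular, the probabilities in Definition 9 are well defined. Our aim is the following estimate.

**Proposition 11** *For every $w\in\mathbb R_+^E$ the output of the random greedy procedure satisfies*

$$\Pr\Bigl[w^Tx\ge\frac p8\,h(w)\Bigr]\ge\Bigl(\frac p8\Bigr)^5\exp(-28p^2n).$$

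Fix $w\neq0$ and an order of $E$ by non-increasing $w$. We call the initial segments of this order *initial sets*. The *guided procedure*, which is used only in the analysis, is defined as follows.

In step $k$, go through the live elements in the fixed order and distribute a budget of $p\Theta_k$. Element $e_j$ receives the amount $z_j$, the minimum of $m_j$ and the remaining budget. Then $0\le z_j\le m_j$, $\sum_jz_j\le p\Theta_k$, and every initial set $S$ satisfies

$$\sum_{j:\,e_j\in S}z_j=\min\Bigl\{\sum_{j:\,e_j\in S}m_j,\ p\Theta_k\Bigr\}. \tag{6}$$

Put

$$\rho_j=\frac{p\,t_k}{\Theta_k}\cdot\frac{z_j}{m_j}\ \text{ if }t_k>0,\qquad\rho_j=0\ \text{ if }t_k=0.$$

Since $m_j\ge t_k$, we have

$$\sum_j\rho_jm_j\le p^2t_k,\qquad\sum_j\rho_j\le p^2. \tag{7}$$

The guided procedure accepts $e_j$ early with probability $p\pi_j+\rho_j$. Regular acceptance still has probability $p$, and rejection has the remaining probability, which is at least $1-2p-p^2>0$. Both procedures have the same finite set of possible runs. We write $\Pr^*$ and $\mathbb E^*$ for the guided one.

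**Lemma 12** *Every initial set $S$ satisfies $\mathbb E^*[x(S)]\ge\frac p4f(S)$.*

*Proof* Let $A_k$ and $L_k$ denote the sets $A$ and $L$ at the beginning of step $k$, with $k=n+1$ standing for the end of the run. Put

$$\mu_k=\sum_{e\in S\cap L_k}f(e\mid A_k).$$

Let $\sigma$ be the first $k\le n$ with $\mu_k<p\Theta_k$, and $\sigma=n+1$ if there is none. Let $I_k=1$ if the element $e_1$ of step $k$ belongs to $S$, and $I_k=0$ otherwise, and put $D=\sum_{k=1}^nI_kt_k$. The numbers $t_k,I_k$ and the event $k<\sigma$ are determined before the random choice in step $k$.

**Claim 1** $f(S)\le4p\,\mathbb E^*[\Theta_{\sigma-1}]+\mathbb E^*[D]$.

*Proof of Claim 1* We apply (1) with $A=A_\sigma$. The accepted elements of $S$ contribute zero to the sum. An element of $S$ rejected in step $k<\sigma$ contributes at most $t_k$, and $I_k=1$ for this step. Therefore

$$f(S)\le f(A_\sigma)+D+\mu_\sigma. \tag{8}$$

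By Observation 10(i) and (7), the conditional expected increase of $f(A)$ in step $k$ is at most $(2p+p^2)t_k$. Summing over the steps $k<\sigma$ gives

$$\mathbb E^*[f(A_\sigma)]\le(2p+p^2)\,\mathbb E^*[\Theta_{\sigma-1}].$$

If $S\cap L_\sigma=\emptyset$, then $\mu_\sigma=0$. Otherwise $\sigma\le n$ and $t_\sigma\le\mu_\sigma$, so $\mu_\sigma<p\Theta_{\sigma-1}+p\mu_\sigma$. In both cases $\mu_\sigma\le\frac p{1-p}\Theta_{\sigma-1}$. The claim follows from (8), because $2+p+\frac1{1-p}\le4$.

**Claim 2** $\mathbb E^*[x(S)]\ge p^2\,\mathbb E^*[\Theta_{\sigma-1}]+p\,\mathbb E^*[D]$.

*Proof of Claim 2* Regular acceptance contributes $pI_kt_k$ to the conditional expected increase of $x(S)$ in step $k$. If $k<\sigma$, then by (6) early acceptance contributes at least

$$\sum_{j:\,e_j\in S}\rho_jm_j=\frac{pt_k}{\Theta_k}\cdot p\Theta_k=p^2t_k.$$

Summing over all steps proves the claim.

The right-hand side in Claim 2 is at least $p/4$ times the right-hand side in Claim 1, and the lemma follows. □

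Next we compare the two distributions. For a run, let $\Lambda$ be its probability under the guided procedure divided by its probability under the original one.

**Lemma 13** $\mathbb E^*[\Lambda^{1/4}]\le\exp(7p^2n)$.

*Proof* We have $\Lambda=\Lambda_1\cdots\Lambda_n$, where $\Lambda_k$ is the ratio of the two conditional probabilities of the outcome of step $k$. If $t_k=0$, then $\Lambda_k=1$, and we set $\varepsilon_k=0$.

Let $t_k>0$ and put $u_j=(\Theta_k+M_j)/\Theta_k\ge1$. Then $\Lambda_k\le1$ for a regular acceptance or a rejection. For the early acceptance of $e_j$ the ratio is

$$\lambda_j=1+\frac{\rho_j}{p\pi_j}=1+\frac{z_j}{m_j}u_j^2\le2u_j^2.$$

For $\lambda\ge1$ we have $\lambda(\lambda^{1/4}-1)\le(\lambda-1)\lambda^{1/4}$. Conditioned on the previous steps, this gives

$$\mathbb E^*[\Lambda_k^{1/4}\mid\text{past}]\le1+\sum_jp\pi_j\lambda_j(\lambda_j^{1/4}-1)\le1+\sum_j\rho_j\lambda_j^{1/4}\le1+\varepsilon_k, \tag{9}$$

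where

$$\varepsilon_k=2^{1/4}p^2\max_j\frac{t_k\sqrt{u_j}}{m_j}.$$

The last inequality in (9) uses $\sum_jz_j\le p\Theta_k$. To bound the maximum we distinguish two cases.

1. If $M_j\le\Theta_k$, then $u_j\le2$ and $t_k\sqrt{u_j}/m_j\le\sqrt2$.
2. If $M_j>\Theta_k$, then $m_j\ge M_j/j\ge(\Theta_k+M_j)/(2j)$. By Observation 10(ii),
$$\frac{t_k\sqrt{u_j}}{m_j}\le\frac{2t_k}{\sqrt{\Theta_k}}\cdot\frac j{\sqrt{\Theta_k+M_j}}\le\frac{2t_k}{\sqrt{\Theta_k}}\sum_{i=k}^n\frac1{\sqrt{\Theta_i}}.$$

Since $t_k/\sqrt{\Theta_k}\le2(\sqrt{\Theta_k}-\sqrt{\Theta_{k-1}})$, we have

$$\sum_{k=1}^n\frac{2t_k}{\sqrt{\Theta_k}}\sum_{i=k}^n\frac1{\sqrt{\Theta_i}}=\sum_{i=1}^n\frac2{\sqrt{\Theta_i}}\sum_{k=1}^i\frac{t_k}{\sqrt{\Theta_k}}\le4n.$$

So *every* run satisfies

$$\sum_{k=1}^n\varepsilon_k\le2^{1/4}(4+\sqrt2)\,p^2n\le7p^2n. \tag{10}$$

Each $\varepsilon_k$ is determined before the random choice in step $k$. By (9) and induction, $\mathbb E^*\bigl[\prod_k\Lambda_k^{1/4}\exp(-\varepsilon_k)\bigr]\le1$. Together with (10) this proves the lemma. □

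*Proof of Proposition 11* The case $w=0$ is trivial, so let $w\ne0$. Then $h(w)>0$. Write $w$ as a non-negative combination of the incidence vectors of the initial sets. Lemma 12 and Theorem 1(ii) give $\mathbb E^*[w^Tx]\ge\frac p4h(w)$.

Let $G$ be the event $w^Tx\ge\frac p8h(w)$. As $w^Tx\le h(w)$ always holds, we get $\Pr^*[G]\ge p/8$. By Hölder's inequality,

$$\frac p8\le\Pr{}^*[G]=\mathbb E[\Lambda\mathbf 1_G]\le\mathbb E[\Lambda^{5/4}]^{4/5}\,\Pr[G]^{1/5}.$$

Now $\mathbb E[\Lambda^{5/4}]=\mathbb E^*[\Lambda^{1/4}]$, so Lemma 13 completes the proof. □

To treat all directions at once we use the $\varepsilon$-net theorem. We state it for half-spaces, whose Vapnik–Chervonenkis dimension is $n+1$.

**Theorem 14** ([11], see also [3]) *There is an absolute constant $C$ with the following property. Take a finitely supported distribution on $\mathbb R^n$, a number $\delta\in(0,1)$ and at least $C(n/\delta)\ln(2/\delta)$ independent samples. With probability at least $1-2^{-n}$, every closed half-space of probability at least $\delta$ contains a sample.*

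*Proof of Theorem 2* Let $p=1/\lceil7\sqrt{n/\ell}\,\rceil$, so that $\frac18\sqrt{\ell/n}\le p\le\frac17\sqrt{\ell/n}$. The bound in Proposition 11 is at least

$$\delta=(64\sqrt n)^{-5}\exp(-4\ell/7).$$

Let $\mathcal X$ consist of the outputs of $\lceil C(n/\delta)\ln(2/\delta)\rceil$ independent runs. Since $4/7<\ln2$, this number is $O(n^42^\ell)$, which gives the bounds on oracle calls and running time. By Theorem 14, with probability at least $1-2^{-n}$,

$$\max_{x\in\mathcal X}w^Tx\ge\frac p8h(w)\ge\frac{h(w)}\alpha\qquad\text{for all }w\ge0. \tag{11}$$

The inclusion $P_{\mathcal X}\subseteq P_f$ always holds. Suppose that $y\in P_f$ and $y/\alpha\notin P_{\mathcal X}$. Then some vector $w$ strictly separates $y/\alpha$ from the polyhedron $\operatorname{conv}\mathcal X-\mathbb R^E_+$, and necessarily $w\ge0$. This yields $h(w)/\alpha\ge w^Ty/\alpha>\max_{x\in\mathcal X}w^Tx$, contradicting (11). □

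## 4 Lower bounds

The construction in part (i) below is due to [10, 16]. We include the proof in order to cover every number of oracle calls, and because it also gives part (ii).

**Proposition 15** *Let $\ell\in\{1,\dots,n\}$ and $\alpha\ge1$. Suppose that a randomised algorithm makes at most $2^\ell$ oracle calls and solves one of the following tasks with probability at least $2/3$ on every input.*

(i) *Given a matroid rank function $f$, output $\hat f$ with $\hat f\le f\le\alpha\hat f$, where evaluating $\hat f$ needs no further calls.*

(ii) *Given a known uniform matroid with rank function $f$ and a value oracle for a monotone norm $g$, find an $\alpha$-approximate solution of* (OPT-$g$).

*Then $\alpha\ge\frac16\sqrt{n/\ell}$.*

*Proof* Put $\beta=\ell+2$ and $r=\lfloor\sqrt{n\beta/2}\rfloor$. It suffices to prove $\alpha\ge r/(2\beta)$. Indeed, with $3\le\beta\le3\ell$ and $\alpha\ge1$ this gives $\frac76\alpha\ge\sqrt{n/(24\ell)}$, which implies the assertion. So we may assume $r>2\beta$, and then $r<n$.

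Let $R$ be a uniformly random $r$-subset of $E$, and define

$$f_0(S)=\min\{|S|,r\},\qquad g_0(x)=\frac{2r}n\|x\|_1+\beta\|x\|_\infty.$$

Then $g_0\le2\beta$ on $P_{f_0}$. For every fixed $x\ge0$ we have

$$\Pr[x(R)>g_0(x)]\le\exp(-\beta). \tag{24}$$

To see this, scale $x\neq0$ so that $\|x\|_\infty=1$. Expand $\prod_{e\in R}\bigl(1+(\exp(x_e)-1)\bigr)$ and use $\Pr[U\subseteq R]\le(r/n)^{|U|}$ for $U\subseteq E$. This yields

$$\mathbb E\exp(x(R))\le\prod_e\Bigl(1+\frac rn(\exp(x_e)-1)\Bigr)\le\exp\Bigl(\frac{2r}n\|x\|_1\Bigr),$$

and (24) follows from Markov's inequality. Note also that $(2^\ell+1)\exp(-\beta)<1/3$.

(i) The function $f_R(S)=\min\{|S|,\,r,\,2\beta+|S\setminus R|\}$ is a matroid rank function. For a query $S$, fix $S'\subseteq S$ with $|S'|=f_0(S)$. If $f_R(S)\ne f_0(S)$, then $|S'\cap R|>2\beta$. By (24), applied to the incidence vector of $S'$, this has probability at most $\exp(-\beta)$.

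So, with the same random bits, the runs on $f_0$ and $f_R$ coincide with probability greater than $2/3$. With positive probability they coincide and both succeed. In that case

$$r=f_0(R)\le\alpha\hat f(R)\le\alpha f_R(R)=2\alpha\beta.$$

(ii) Take $f=f_0$ and the monotone norm $g_R(x)=\max\{g_0(x),\sum_{e\in R}|x_e|\}$. Consider the run on $g_0$. By (24), with probability greater than $2/3$ the two norms agree on all queries and on the output. Then the run on $g_R$ is the same, and with positive probability it also succeeds. Its output has value at most $2\beta$, whereas the optimal value is at least $r$. □

Choosing $\ell$ of order $\log q$ in Theorem 2 and in Proposition 15, we obtain the following.

**Corollary 16** *Let $n$ be sufficiently large and $n^7\le q\le2^n$. For randomised algorithms with $q$ oracle calls and success probability at least $2/3$, the best factor is $\Theta(\sqrt{n/\log q})$ for each of these tasks:*

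- *approximating a function with (P1)–(P3) everywhere,*
- *finding a set $\mathcal X$ that satisfies (2),*
- *maximising a monotone norm, given by a value oracle, over a polymatroid.*

## 5 Extensions and future work

The function $\hat f$ of Corollary 3 is a maximum of few linear functions. Suppose that non-negative linear functions can be maximised in polynomial time over a family $\mathcal F\subseteq2^E$. Solving this problem for each $x\in\mathcal X$ then maximises $f$ over $\mathcal F$ within $O(\sqrt{n/\log n})$ with high probability, without any further assumption on $\mathcal F$.

We have not tried to optimise the constants or the exponents of $n$ in Theorem 2. Its algorithm is randomised, and $\hat f$ need not be submodular. The approximation in Corollary 8 is deterministic and submodular, but it loses a further factor of order $\sqrt{\log n}$. We do not know whether either property can be combined with the optimal factor in polynomial time.

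Our descriptions are approximate, in contrast to the exact ones of [8, 9] for matroids. We also do not know whether the inequalities in (4) can be separated efficiently, or whether the factor $d$ in Theorem 6 is best possible. Finally, the lower bound in Proposition 15(ii) uses an objective given by an oracle. For explicitly given polynomials, factors better than those implied by Corollary 3(ii) are possible, as Theorem 6 shows in the separable case.

## Appendix

*Proof of Corollary 8* For $x\in P_f$ write $x^2=(x_e^2)_{e\in E}$. We maintain a positive vector $a\in\operatorname{conv}\{x^2:x\in P_f\}$, starting with $a_e=f(\{e\})^2/n$. Every such vector satisfies

$$a(S)\le\max_{x\in P_f}\sum_{e\in S}x_e^2\le f(S)^2,\qquad S\subseteq E.$$

In each iteration we compute the greedy vertex $\bar x$ of Theorem 6 for $g(x)=\sum_ex_e^2/a_e$.

If $g(\bar x)\le n+1$, we stop. Then $g\le2(n+1)$ on $P_f$, and the Cauchy–Schwarz inequality gives $x(S)^2\le2(n+1)\,a(S)$ for all $x\in P_f$. Maximising over $x$ proves the upper bound.

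Otherwise we replace $a$ by $(a+\eta\bar x^2)/(1+\eta)$ with $\eta=(n+1)^{-2}$. This multiplies $\prod_ea_e$ by

$$\frac{\prod_e(1+\eta\bar x_e^2/a_e)}{(1+\eta)^n}\ge\frac{1+\eta(n+1)}{(1+\eta)^n}\ge\exp\Bigl(\eta-\frac{\eta^2(n+1)^2}2\Bigr)=\exp(\eta/2).$$

Since $a_e\le f(\{e\})^2$ throughout, the product grows by a factor of at most $n^n$ in total. So there are at most $2n(n+1)^2\ln n$ updates. Each $a_e$ is a sum of polynomially many rationals of polynomial encoding length, so the algorithm runs in polynomial time. □

## References

1. Badanidiyuru, A., Dobzinski, S., Fu, H., Kleinberg, R., Nisan, N., Roughgarden, T.: Sketching valuation functions. In: Proceedings of SODA, pp. 1025–1035 (2012)
2. Barvinok, A.: Thrifty approximations of convex bodies by polytopes. Int. Math. Res. Not. **2014**(16), 4341–4356 (2014)
3. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the Vapnik–Chervonenkis dimension. J. ACM **36**(4), 929–965 (1989)
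4. Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., Simonovits, M.: Deterministic and randomized polynomial-time approximation of radii. Mathematika **48**, 63–105 (2001)
5. Buchheim, C., Klein, L.: Combinatorial optimization with one quadratic term: spanning trees and forests. Discrete Appl. Math. **177**, 34–52 (2014)
6. Cohavi, K., Dobzinski, S.: Faster and simpler sketches of valuation functions. ACM Trans. Algorithms **13**(3) (2017)
7. Edmonds, J.: Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and their Applications, pp. 69–87. Gordon and Breach, New York (1970)
8. Fischer, A., Fischer, F., McCormick, S.T.: Matroid optimisation problems with nested non-linear monomials in the objective function. Math. Program. **169**, 417–446 (2018)
9. Fischer, A., Fischer, F., McCormick, S.T.: Matroid optimization problems with monotone monomials in the objective. Discrete Appl. Math. **308**, 20–35 (2022)
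10. Goemans, M.X., Harvey, N.J.A., Iwata, S., Mirrokni, V.: Approximating submodular functions everywhere. In: Proceedings of SODA, pp. 535–544 (2009)
11. Haussler, D., Welzl, E.: ε-nets and simplex range queries. Discrete Comput. Geom. **2**, 127–151 (1987)
12. Iyer, R., Jegelka, S., Bilmes, J.: Curvature and optimal algorithms for learning and minimizing submodular functions. In: Advances in Neural Information Processing Systems 26 (2013)
13. Latała, R., Nayar, P.: Hadamard products and bounds on moments of random vectors. Adv. Math. **375**, 107414 (2020)
14. Nemhauser, G.L., Wolsey, L.A., Fisher, M.L.: An analysis of approximations for maximizing submodular set functions I. Math. Program. **14**, 265–294 (1978)
15. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer, Berlin (2003)
16. Svitkina, Z., Fleischer, L.: Submodular approximation: sampling-based algorithms and lower bounds. SIAM J. Comput. **40**(6), 1715–1737 (2011)
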